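# Risk bounds for regularized least-squares on non-separable reproducing kernel Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the optimal rates of regularized least-squares can fail when the hypothesis space is not separable, although all the other standard assumptions hold. We first prove a risk bound for operator-valued kernels that does not use separability and contains one new term. We characterize the kernels and marginals for which this term can be dropped. In all other cases it limits the rate, for instance to $\ell^{-2/3}$ on a ball of the hypothesis space, whatever the polynomial decay of the eigenvalues. We then show that a Nyström estimator with independent centres restores the usual rates. Its bound improves on the effective dimension bound for separable spaces as well.

## 1 Introduction

This work examines one hypothesis in the risk bound of De Vito and Caponnetto [8] for regularized least-squares (RLS) with operator-valued kernels. They remark that their argument needs the reproducing kernel Hilbert space $\mathcal H$ to be separable, and that their conditions on the kernel do not imply this. Later results on optimal rates [5], [14], [13] keep the assumption. It is automatic for continuous kernels (see [17] for other criteria), but it fails for simple kernels based on exact matches, such as $K(x,t)=|x\cap t|$ on sets of at most ten real numbers. We ask whether separability is needed by the conclusion or only by the proof.

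The answer depends on another feature of [8]: the regression function need not belong to $\mathcal H$, as long as the risk has a minimizer in $\mathcal H$. Let $\ell$ be the number of examples and $\lambda$ the regularization parameter. We prove three results.

1. Without separability the risk bound acquires a term of order $(\ell\lambda)^{-2}$, which vanishes if the regression function is in $\mathcal H$ (Theorem 4).
2. An invariance condition on the kernel and the marginal decides whether the term is really present (Theorem 5). If the condition fails, the usual rate $\ell^{-bc/(bc+1)}$, for eigenvalue exponent $b$ and smoothness $c$, is replaced by $\ell^{-2c/(c+2)}$ whenever the latter is slower (Corollary 6).
3. A modified algorithm has no such term. It satisfies the usual bound with the effective dimension $\operatorname{Tr}[T(T+\lambda)^{-1}]$ replaced by the smaller $\operatorname{Tr}[T^2(T+\lambda)^{-2}]$, where $T$ is the covariance operator. This needs neither separability nor the trace condition of [8] (Theorem 7).

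Our upper bounds hold in expectation, whereas that of [8] holds with high probability.

Several ingredients have precedents. The splitting of a measurable kernel into a regular part and a diagonal *nugget* goes back to Crum [7] and to Dovbysh and Sudakov [9]; see also [19]. It is familiar from [15], [10], [4] that a nearly diagonal part of a kernel acts as extra regularization. Here it also reweights the examples, and White [20] observed that weights move the limit of misspecified least squares. The bias caused by correlation between leverages and residuals is known for ordinary least squares, see [6].

The closest risk bounds that we know are those of Hsu, Kakade and Zhang [12] and of Mourtada and Rosasco [16]. In [12] the smaller dimension controls the noise, but misspecification enters through a term of first order in the leverage. With a nugget that term would be of order $(\ell\lambda)^{-1}$, which is too large to give the correct rates. The bound of [16] is for well-specified models. Our Lemma 2 uses a leave-one-out comparison in the spirit of [21], [16]. The regularized Nyström approximation of Theorem 7 appears in [3], [1], and Nyström methods are known to match the rates of RLS on separable spaces [18]. Here they improve on RLS by a power of $\ell$.

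Section 2 describes the learning problem and gives a first counterexample. Section 3 contains the hypotheses and the estimates on the sample error. Sections 4, 5 and 6 prove the three results in turn.

## 2 Learning from examples

Let $X$ be a Polish space, $Y$ a real separable Hilbert space, and $\rho$ a Borel probability measure on $Z=X\times Y$ with marginal $\nu$ on $X$. The expected risk and the regression function are

$$I[f]=\int_Z\|f(x)-y\|^2\,d\rho,\qquad f_\rho(x)=\int_Y y\,d\rho(y|x).$$

Given independent examples $z_i=(x_i,y_i)$, $i=1,\dots,\ell$, with law $\rho$, the RLS estimator $f_{\mathbf z}^\lambda$ minimizes over $\mathcal H$ the functional

$$\frac1\ell\sum_{i=1}^\ell\|f(x_i)-y_i\|^2+\lambda\|f\|^2_{\mathcal H}.\tag{1}$$

If $K$ is the kernel of $\mathcal H$ and $\mathbf K=(K(x_i,x_j))_{i,j}$ is the Gram matrix, then

$$f^\lambda_{\mathbf z}=\sum_{i}K(\cdot,x_i)c_i,\qquad(\mathbf K+\ell\lambda)\mathbf c=\mathbf y.\tag{2}$$

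Thus, for a measurable kernel, the risk and the norm of $f_{\mathbf z}^\lambda$ are random variables whether or not $\mathcal H$ is separable. The same applies to the other random norms used below.

The following example shows what can go wrong. Let $\nu$ be uniform on $[-1,1]$, and let $y=s(x)$, where $s=1$ on $[0,1]$ and $s=-1$ elsewhere. With $\delta_{x,t}$ the Kronecker symbol, put

$$K(x,t)=1+(2+s(x))\,\delta_{x,t}.\tag{3}$$

Every function in $\mathcal H$ is constant outside a countable set. Hence $0$ minimizes the risk in $\mathcal H$, and the effective dimension is at most $1$. Take $\lambda=\mu/\ell$ with $\mu$ a large constant. All the assumptions of Theorem 5 of [8] hold except separability, and its bound on the excess risk is $O(1/\ell)$. However, by (2), $f_{\mathbf z}^\lambda$ is almost everywhere equal to the constant

$$\frac{\sum_i s(x_i)/(\mu+2+s(x_i))}{1+\sum_i1/(\mu+2+s(x_i))},$$

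which tends almost surely to $-1/(\mu+2)$. The estimator is therefore inconsistent. In this example a larger $\lambda$ solves the problem. Section 5 gives examples in which no choice of $\lambda$ recovers the usual rate.

## 3 Notations and preliminary results

We keep the assumptions of [8], apart from separability and the trace condition.

**Hypothesis 1** *The space $\mathcal H$ is a real Hilbert space of functions $X\to Y$ with reproducing kernel $K$. The maps $(x,t)\mapsto\langle K(x,t)v,w\rangle$ are measurable for all $v,w\in Y$, and in the Hilbert–Schmidt norm*

$$\|K(x,x)\|_{\mathcal L_2}\le\kappa\qquad\forall x\in X.\tag{4}$$

**Hypothesis 2** *There are $f_{\mathcal H}\in\mathcal H$ and $M>0$ such that*

$$I[f_{\mathcal H}]=\inf_{f\in\mathcal H}I[f],\qquad\|y-f_{\mathcal H}(x)\|^2\le M\quad\text{a.s.}\tag{5}$$

Write $K_xv=K(\cdot,x)v$, so that $f(x)=K_x^*f$ and $\|K_x\|^2\le\kappa$. Each $f\in\mathcal H$ is a uniform limit of finite sums of functions $K_tv$, so it is bounded and measurable. Let $A:\mathcal H\to L^2(Z,\rho,Y)$ be the inclusion, and let $\|\cdot\|_\rho$ be the norm of $L^2(Z,\rho,Y)$. We set

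$$T=A^*A,\quad T_x=K_xK_x^*,\quad T_{\mathbf x}=\frac1\ell\sum_iT_{x_i},\quad S=T+\lambda,\quad S_{\mathbf x}=T_{\mathbf x}+\lambda .$$

For a positive operator $B$ we write $\|f\|_B^2=\langle Bf,f\rangle$. The minimality of $f_{\mathcal H}$ is equivalent to the first identity below, which implies the second:

$$A^*(y-Af_{\mathcal H})=0,\qquad\mathcal E[f]:=I[f]-I[f_{\mathcal H}]=\|f-f_{\mathcal H}\|_T^2\quad\forall f\in\mathcal H.\tag{6}$$

The *leverage* and the two *effective dimensions* are

$$L_\lambda(x)=K_x^*S^{-1}K_x,\qquad\mathcal N(\lambda)=\operatorname{Tr}[TS^{-1}],\qquad\mathcal N_2(\lambda)=\operatorname{Tr}[T^2S^{-2}]\le\mathcal N(\lambda).$$

Operator-valued functions such as $L_\lambda$ act on $Y$-valued functions pointwise.

Let $\Pi$ be the orthogonal projection onto $\mathcal H_\nu=(\ker A)^\perp$. We may and do take $f_{\mathcal H}\in\mathcal H_\nu$. The *nugget* of $K$ with respect to $\nu$ is

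$$D(x)=K_x^*(1-\Pi)K_x,\qquad0\le D(x)\le K(x,x).$$

The next proposition is the form of the classical splitting that we need.

**Proposition 1** *The space $\mathcal H_\nu$ is separable, and*

$$A^*\phi=\int_Z\Pi K_x\phi\,d\rho,\qquad T=\int_X\Pi T_x\Pi\,d\nu,\qquad\|T\|_{\mathcal L_2}\le\kappa.\tag{7}$$

*Almost surely,*

$$K_{x_i}^*(1-\Pi)K_{x_j}=0\qquad\forall i\ne j.\tag{8}$$

*With $L^0_\lambda(x)=K_x^*\Pi S^{-1}\Pi K_x$,*

$$L_\lambda=L_\lambda^0+\frac D\lambda,\qquad\int_X\operatorname{Tr}L^0_\lambda\,d\nu=\mathcal N(\lambda).\tag{9}$$

*If $\mathcal H$ is separable, then $D=0$ almost everywhere.*

PROOF. The space $\mathcal H_\nu$ is the closure of the range of $A^*$, and $L^2(Z,\rho,Y)$ is separable. Hence $\mathcal H_\nu$ is separable, and the weakly measurable maps $x\mapsto\Pi K_xv$ are measurable. The identities in (7) follow by taking scalar products with elements of $\mathcal H_\nu$, and the bound follows from $\|T_x\|_{\mathcal L_2}=\|K(x,x)\|_{\mathcal L_2}$.

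The kernel $K_x^*(1-\Pi)K_t=K(x,t)-K_x^*\Pi K_t$ is jointly measurable. For fixed $t$ and $v$, the function $(1-\Pi)K_tv$ lies in $\ker A$, so it vanishes almost everywhere. Letting $v$ run through a basis of $Y$ and applying Fubini's theorem gives (8).

Since $S=\lambda$ on $\ker A$, the first part of (9) is clear. The second follows from (7) by monotone convergence. Finally, if $\ker A$ has a countable orthonormal basis $(h_k)$, then $\operatorname{Tr}D(x)=\sum_k\|h_k(x)\|^2=0$ almost everywhere. ∎

In particular $\mathcal N_2(\lambda)$ is finite, and $\mathcal H_\nu$ has an orthonormal basis $(e_k)$ with $Te_k=\sigma_ke_k$ and $\sigma_1\ge\sigma_2\ge\dots>0$.

The function $u=\Pi f^\lambda_{\mathbf z}$ has the same risk as $f_{\mathbf z}^\lambda$. By (2) and (8), almost surely $u(x_i)+(\ell\lambda+D(x_i))c_i=y_i$ for all $i$ and $\lambda$. Therefore

$$u=\sum_i\Pi K_{x_i}\,(\ell\lambda+D(x_i))^{-1}\,(y_i-u(x_i)).\tag{10}$$

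This is the normal equation of a weighted RLS problem on $\mathcal H_\nu$.

We now turn to the sample error. By a *separable model* we mean a separable Hilbert space $\mathcal F$ with operators $K_x:Y\to\mathcal F$ such that $\|K_x\|^2\le\kappa$ and $x\mapsto K_xv$ is measurable for all $v$. We put $f(x)=K_x^*f$ and define $A$, $T$, $L_\lambda$ and the other objects by the same formulas. In a separable model $\int\operatorname{Tr}L_\lambda\,d\nu=\mathcal N(\lambda)$.

For a random vector $u$ and a possibly random positive operator $B$, we write

$$|u|^2=\mathbb E\|u\|^2,\qquad|u|_B^2=\mathbb E\|u\|_B^2.$$

Let $\mathbb E_i$ be integration over $z_i$, and let $\Delta_i=1-\mathbb E_i$. A random vector in $\mathcal F$ has *degree at most $p$* if it is a finite sum of square-integrable terms, each depending on at most $p$ examples. Such a vector $w$ has an orthogonal Hoeffding decomposition [11] $w=\sum_{|J|\le p}w_J$, with $\Delta_iw=\sum_{J\ni i}w_J$. So, for deterministic $B\ge0$,

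$$\sum_i|\Delta_iw|_B^2\le p\,|w|_B^2.\tag{11}$$

The following lemma takes the place of concentration of $T_{\mathbf x}$ in operator norm.

**Lemma 2** *In a separable model, let $\ell\lambda\ge\kappa$ and let $w$ have degree at most $2$. Then*

$$|S_{\mathbf x}^{-1}w|_S\le35\,|w|_{S^{-1}}.\tag{12}$$

PROOF. Put $u=S_{\mathbf x}^{-1}w$ and $T_i=T_{x_i}$. We use repeatedly that $|g|_{T_i}=|g|_T$ when $g$ does not depend on $z_i$.

*Step 1: the empirical norm.* Let $f=S^{-1}w$ and $a_i=Tf-T_i\mathbb E_if$. Then $\mathbb E_ia_i=0$ and $|a_i|\le2\sqrt\kappa\,|f|_T$. The vector $a=\frac1\ell\sum_ia_i$ has degree at most $3$, so (11) gives

$$|a|^2=\frac1\ell\sum_i\mathbb E\langle a_i,\Delta_ia\rangle\le2\sqrt{3\kappa/\ell}\;|f|_T\,|a|.$$

Hence $|a|\le2\sqrt{3\lambda}\,|f|_T$. Since $w=\frac1\ell\sum_iT_i\mathbb E_if+\lambda f+a$, the Cauchy–Schwarz inequality yields

$$|u|^2_{S_{\mathbf x}}=\mathbb E\langle w,u\rangle\le|f|_T|u|_{T_{\mathbf x}}+\lambda|f||u|+|a||u|\le(1+2\sqrt3)\,|f|_S\,|u|_{S_{\mathbf x}}.$$

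Thus, for every $w$ of degree at most $2$,

$$|w|_{S_{\mathbf x}^{-1}}=|u|_{S_{\mathbf x}}\le5\,|w|_{S^{-1}}.\tag{13}$$

*Step 2: removing one example.* Let $S_i=S_{\mathbf x}-T_i/\ell$. Since $T_i/\ell\le\lambda\le S_i$, we have $S_i^{-1}\le2S_{\mathbf x}^{-1}$. The vector $u_i=S_i^{-1}\mathbb E_iw$ does not depend on $z_i$, and

$$S_i(u-u_i)=\Delta_iw-T_iu/\ell.$$

Applying (13) to $\Delta_iw$ gives

$$\sqrt\lambda\,|u-u_i|\le|u-u_i|_{S_i}\le5\sqrt2\,|\Delta_iw|_{S^{-1}}+\ell^{-1/2}|u|_{T_i}.$$

By (11) and (13),

$$\Big(\lambda\sum_i|u-u_i|^2\Big)^{1/2}\le10\,|w|_{S^{-1}}+|u|_{T_{\mathbf x}}\le15\,|w|_{S^{-1}}.$$

*Step 3: the expected norm.* From $|u_i|_T=|u_i|_{T_i}$ we get $|u|_T\le|u|_{T_i}+2\sqrt\kappa\,|u-u_i|$. Take the quadratic mean over $i$ and use $\kappa/\ell\le\lambda$ to obtain

$$|u|_T\le|u|_{T_{\mathbf x}}+30\,|w|_{S^{-1}}.$$

Therefore $|u|_S\le|u|_{S_{\mathbf x}}+30|w|_{S^{-1}}$, and (13) completes the proof. ∎

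For $\phi\in L^2(Z,\rho,Y)$ define

$$G\phi=S^{-1}A^*\phi,\qquad G_{\mathbf z}\phi=S_{\mathbf x}^{-1}\frac1\ell\sum_iK_{x_i}\phi(z_i).$$

So $G_{\mathbf z}\phi$ is the RLS estimator for the outputs $\phi(z_i)$. Since $0\le AG\le1$, both $\|G\phi\|_T$ and $\|\phi-AG\phi\|_\rho$ are at most $\|\phi\|_\rho$. From now on $C$ is a numerical constant whose value may change from line to line.

**Proposition 3** *Assume Hypothesis 1, or consider a separable model, and let $\tau=\kappa/(\ell\lambda)\le1$. For $\phi\in L^2(Z,\rho,Y)$ and $f\in(\ker A)^\perp$,*

$$|G_{\mathbf z}\phi-G\phi|_S^2\le C\tau\,\|\phi-AG\phi\|_\rho^2,\tag{14}$$

$$|S_{\mathbf x}^{-1}f|_{T_{\mathbf x}}\le2\,\|S^{-1}f\|_T.\tag{15}$$

*Let $\xi$ satisfy $A^*\xi=0$ and $\|\xi\|^2\le M$ a.s., and let $r(x)=\mathbb E[\xi\,|\,x]$. Then*

$$\Big|G_{\mathbf z}\xi+\frac1\ell G(L_\lambda r)\Big|_T^2\le C\Big(\frac{M\mathcal N_2(\lambda)}\ell+\tau\frac{\|L_\lambda r\|^2_\rho}{\ell^2}\Big).\tag{16}$$

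*In a separable model we also have*

$$|G_{\mathbf z}\xi|_T^2\le C\,\frac{M\mathcal N(\lambda)}\ell.\tag{17}$$

PROOF. Steps 1–3 concern a separable model.

*Step 1: proof of (14) and (15).* Let $\psi=\phi-AG\phi$. Then $A^*\psi=\lambda G\phi$, so

$$G_{\mathbf z}\phi-G\phi=S_{\mathbf x}^{-1}w,\qquad w=\frac1\ell\sum_iK_{x_i}\psi(z_i)-A^*\psi.$$

The vector $w$ is an average of independent centred terms. Hence $|w|^2_{S^{-1}}\le\tau\|\psi\|_\rho^2$, and Lemma 2 gives (14).

For (15), put $g=S^{-1}f$ and write $S_{\mathbf x}^{-1}f=g+S_{\mathbf x}^{-1}(T-T_{\mathbf x})g$. Now use $\|T_{\mathbf x}^{1/2}S_{\mathbf x}^{-1}\|\le\lambda^{-1/2}$ and $|(T-T_{\mathbf x})g|^2\le\kappa\|g\|_T^2/\ell$.

*Step 2: the part $\xi-r$.* Given the inputs, the values of $\xi-r$ are independent and centred, with second moments at most $M$. So, by (15),

$$|G_{\mathbf z}(\xi-r)|_T^2\le\frac M{\ell^2}\sum_i\mathbb E\|T^{1/2}S_{\mathbf x}^{-1}K_{x_i}\|^2_{\mathcal L_2}=\frac M\ell\sum_k|S_{\mathbf x}^{-1}T^{1/2}v_k|^2_{T_{\mathbf x}}\le\frac{4M\mathcal N_2(\lambda)}\ell,$$

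where $(v_k)$ is an orthonormal basis of $\mathcal F$.

*Step 3: the part $r$.* We have $A^*r=0$ and $\|r(x)\|^2\le M$. So the vectors $g_i=S^{-1}K_{x_i}r(x_i)$ are centred, and their average $\bar g$ satisfies

$$|\bar g|_T^2\le\frac M\ell\,\mathbb E\|T^{1/2}S^{-1}K_{x_1}\|_{\mathcal L_2}^2=\frac{M\mathcal N_2(\lambda)}\ell.$$

Now $G_{\mathbf z}r=\bar g+S_{\mathbf x}^{-1}(T-T_{\mathbf x})\bar g$ and $T_{x_i}g_i=K_{x_i}L_\lambda(x_i)r(x_i)$. Separating the diagonal terms, we find

$$G_{\mathbf z}r=\bar g+S_{\mathbf x}^{-1}w-\frac1\ell G_{\mathbf z}(L_\lambda r),\qquad w=\frac1{\ell^2}\sum_{i\ne j}(T-T_{x_i})g_j+\frac1\ell T\bar g.$$

Each term of the double sum is annihilated by both $\mathbb E_i$ and $\mathbb E_j$. Terms with different pairs $\{i,j\}$ are therefore orthogonal. Since $|(T-T_{x_i})g_j|^2\le\kappa|g_j|_T^2=\kappa\ell|\bar g|_T^2$, we obtain

$$|w|_{S^{-1}}\le(\sqrt{2\tau}+1/\ell)\,|\bar g|_T\le3|\bar g|_T.$$

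Apply Lemma 2 to $w$ and (14) to $L_\lambda r$. Together with Step 2, this proves (16). Bound (17) follows from (16) and

$$\|L_\lambda r\|_\rho^2\le\frac{\kappa M}\lambda\int_X\operatorname{Tr}L_\lambda\,d\nu=\frac{\kappa M\mathcal N(\lambda)}\lambda.\tag{18}$$

*Step 4: removing separability.* Assume Hypothesis 1 and fix $n\ge\ell$. Attach to each example an index $j\in\{1,\dots,n\}$ and a sign $\alpha=\pm1$, uniform and independent of everything else. Let $J_j$ be the inclusion of the $j$-th copy of $Y$ in $Y^n$. The operators

$$K^n_{x,j,\alpha}v=\big(\Pi K_xv,\ \alpha J_jD(x)^{1/2}v\big)\in\mathcal H_\nu\oplus Y^n\tag{19}$$

define a separable model, whose objects we mark with a superscript $n$.

Put $\bar D=\int D\,d\nu$, so that $\|\bar D\|_{\mathcal L_2}\le\kappa$. Since $\alpha$ is centred, $T^n$ is the direct sum of $T|_{\mathcal H_\nu}$ and $n$ copies of $\bar D/n$. For the same reason, $G^n\phi=(G\phi,0)$ when $\phi$ depends only on $(x,y)$. Moreover,

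$$\mathcal N_2^n(\lambda)\le\mathcal N_2(\lambda)+\frac{\kappa^2}{n\lambda^2},\qquad L^n_\lambda=L^0_\lambda+D^{1/2}(\lambda+\bar D/n)^{-1}D^{1/2}.\tag{20}$$

In particular $L_\lambda^n$ depends only on $x$ and tends to $L_\lambda$ uniformly.

Let $\Omega_n$ be the event that the $\ell$ indices are distinct. It is independent of $\mathbf z$, and its probability tends to $1$. On $\Omega_n$, by (8), the model has Gram matrix $\mathbf K$. So it has the same coefficients (2) and the same fitted values as the original problem. The first component of $G^n_{\mathbf z}\phi$ is then $\Pi G_{\mathbf z}\phi$, and the second has squared norm

$$\sum_i\langle D(x_i)c_i,c_i\rangle=\|(1-\Pi)G_{\mathbf z}\phi\|^2.$$

It follows that, on $\Omega_n$ and for $h\in\mathcal H_\nu$,

$$\|G_{\mathbf z}\phi-h\|_T\le\|G^n_{\mathbf z}\phi-(h,0)\|_{T^n},\qquad\|G_{\mathbf z}\phi-h\|_S\le\|G^n_{\mathbf z}\phi-(h,0)\|_{S^n}.$$

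Also, $\lambda\|S_{\mathbf x}^{-1}f\|_{T_{\mathbf x}}=\|f-G_{\mathbf z}Af\|_{T_{\mathbf x}}$ is determined by the outputs and the fitted values. We apply (14)–(16) to the model, restrict the expectations to $\Omega_n$, and let $n\to\infty$. This gives (14)–(16) for $\mathcal H$. ∎

Bound (17) does not survive this limit, because $\mathcal N^n(\lambda)$ tends to $\mathcal N(\lambda)+\operatorname{Tr}\bar D/\lambda$.

## 4 Risk bound

We assume Hypotheses 1 and 2, write $f^\lambda=S^{-1}Tf_{\mathcal H}$ and $r=f_\rho-f_{\mathcal H}$, and introduce

1. the *residual* of [8], $\ \mathcal A(\lambda)=\|f^\lambda-f_{\mathcal H}\|_T^2=\lambda^2\|S^{-1}f_{\mathcal H}\|_T^2$;
2. the *drift*, $\ d^\lambda=-\frac1\ell S^{-1}A^*(L_\lambda r)$;
3. the *leveraged misfit*, $\ \mathcal D(\lambda)=\|L_\lambda r\|_\rho^2$.

**Theorem 4** *If $\tau=\kappa/(\ell\lambda)\le1$, then*

$$\mathbb E\|f_{\mathbf z}^\lambda-f^\lambda-d^\lambda\|_T^2\le C\Big(\frac{M\mathcal N_2(\lambda)}\ell+\tau\mathcal A(\lambda)+\tau\frac{\mathcal D(\lambda)}{\ell^2}\Big),\tag{21}$$

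$$\mathbb E\,\mathcal E[f^\lambda_{\mathbf z}]\le C\Big(\mathcal A(\lambda)+\frac{M\mathcal N_2(\lambda)}\ell+\frac{\mathcal D(\lambda)}{\ell^2}\Big).\tag{22}$$

*If $T$ is trace class, then also*

$$\mathbb E\,\mathcal E[f^\lambda_{\mathbf z}]\le C\Big(\mathcal A(\lambda)+\frac{M\mathcal N(\lambda)}\ell+\frac{\|Dr\|_\rho^2}{(\ell\lambda)^2}\Big).\tag{23}$$

PROOF. Let $\xi=y-Af_{\mathcal H}$. Then $f_{\mathbf z}^\lambda=G_{\mathbf z}Af_{\mathcal H}+G_{\mathbf z}\xi$ and $f^\lambda=GAf_{\mathcal H}$. By (5) and (6) we can apply (16) to $\xi$. Adding (14) for $\phi=Af_{\mathcal H}$ gives (21). Since $\|d^\lambda\|_T^2\le\mathcal D(\lambda)/\ell^2$, (22) follows.

Finally, (9) and the computation in (18), applied to $L_\lambda^0$, give

$$\mathcal D(\lambda)\le\frac{2\kappa M\mathcal N(\lambda)}\lambda+\frac{2\|Dr\|_\rho^2}{\lambda^2}.$$

This proves (23). ∎

The last term of (23) is at most $\kappa^2M/(\ell\lambda)^2$. It vanishes if $\mathcal H$ is separable, and also if $f_\rho\in\mathcal H$.

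## 5 Lower bound and rates

We now fix $K$ and $\nu$ and decide when the last term of (23) is needed. The possible misfits form the space

$$\mathcal R=\{r\in L^\infty(X,\nu,Y):A^*r=0\}.$$

We call the pair $(K,\nu)$ *invariant* if $Dr\in\mathcal R$ for all $r\in\mathcal R$. This is the case when $\mathcal H$ is separable, when $D$ is a constant multiple of the identity, and when $\mathcal H$ is dense in $L^2(X,\nu,Y)$.

Let $d_0\ge0$ be the largest number such that $D(x)\ge d_0$ almost everywhere. Given $\delta>0$, we call $\lambda>0$ *admissible* if $\ell\lambda+d_0\ge\delta$. With $\delta=\kappa$, this includes every value covered by Theorem 4 or by [8]. If $d_0>0$ we can take $\delta=d_0$, and then every $\lambda>0$ is admissible.

**Theorem 5** *Assume Hypothesis 1 and let $T$ be trace class.*

*(i) If $(K,\nu)$ is invariant, then for every $\rho$ with marginal $\nu$ satisfying Hypothesis 2, and all $\lambda\ge\kappa/\ell$,*

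$$\mathbb E\,\mathcal E[f_{\mathbf z}^\lambda]\le C\Big(\mathcal A(\lambda)+\frac{M\mathcal N(\lambda)}\ell\Big).\tag{24}$$

*(ii) Suppose that $(K,\nu)$ is not invariant, and let $\delta,M,R>0$ and $0<\eta<1$. There are $r\in\mathcal R$ with $\|r\|_\infty^2\le M$ and constants $a,\ell_0>0$ with the following property. If $\ell\ge\ell_0$, $\|f\|_{\mathcal H}\le R$ and $y=f(x)+r(x)$, then with probability at least $1-\eta$*

$$\mathcal E[f_{\mathbf z}^\lambda]\ge\frac a{(1+\ell\lambda)^2}\qquad\text{simultaneously for all admissible }\lambda\le\frac a{\sqrt\ell}.\tag{25}$$

The distributions in (ii) satisfy Hypothesis 2 with minimizer $f$. For $f=0$ and $\lambda=\kappa/\ell$, the right side of (24) tends to zero while that of (25) is constant. So (24) holds for all $\rho$ with marginal $\nu$ if and only if $(K,\nu)$ is invariant.

PROOF. *Step 1: proof of (i).* Let $W=\ell\lambda(\ell\lambda+D)^{-1}$, so that $\frac12\le W\le1$. By (10), $\Pi f^\lambda_{\mathbf z}$ is the RLS estimator of the separable model $\Pi K_xW(x)^{1/2}$ on $\mathcal H_\nu$, with outputs

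$$W^{1/2}y=W^{1/2}Af_{\mathcal H}+W^{1/2}\xi,\qquad\xi=y-Af_{\mathcal H}.$$

The covariance operator $T_W$ of this model satisfies $T/2\le T_W\le T$. In particular its effective dimension is at most $\mathcal N(\lambda)$.

The function $W$ is a uniform limit of polynomials in $D$, and $f_\rho-f_{\mathcal H}\in\mathcal R$. Invariance therefore gives $A^*(W\xi)=A^*(W(f_\rho-f_{\mathcal H}))=0$. So (17) applies to $W^{1/2}\xi$ in the model. Together with (14), it yields

$$\mathbb E\,\mathcal E[f^\lambda_{\mathbf z}]\le C\Big(\lambda^2\|(T_W+\lambda)^{-1}f_{\mathcal H}\|^2_{T_W}+\frac{M\mathcal N(\lambda)}\ell\Big).$$

Write $(T_W+\lambda)^{-1}f_{\mathcal H}=g+h$, with $g=S^{-1}f_{\mathcal H}$ and $h=(T_W+\lambda)^{-1}(T-T_W)g$. Since $0\le T-T_W\le T_W\le T$,

$$\|h\|_{T_W}^2\le\langle h,(T-T_W)g\rangle\le\|h\|_{T_W}\|g\|_T.$$

Thus the first term of the bound is at most $4\mathcal A(\lambda)$, and (24) follows.

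For (ii), we divide $K$ and $\lambda$ by $\kappa$, which leaves the estimator unchanged, and assume $\kappa=1$. We also replace $f$ by $\Pi f$. Below, $c_1,c_2,\dots$ are positive constants that may depend on $K,\nu,\delta,M,R,\eta$, but not on $\ell$, $\lambda$ or $f$.

*Step 2: choice of $r$.* Put

$$E=1-D,\qquad\theta=\frac1{1+\ell\lambda},\qquad\Lambda=\lambda+\frac1\ell=\frac1{\ell\theta},\qquad V_\theta=(1-\theta E)^{-1}.$$

Then $(\ell\lambda+D)^{-1}=\theta V_\theta$ and $V_\theta=1+\theta EV_\theta$. Admissible parameters have $\theta\le\theta_0=\min\{1,(1-d_0+\delta)^{-1}\}$. Moreover $\theta_0\|E(x)\|\le q=(1+\delta)^{-1}$ almost everywhere. So $1\le V_\theta\le(1-q)^{-1}$ for $\theta\in[0,\theta_0]$.

Let $\overline{\mathcal R}$ be the closure of $\mathcal R$ in $L^2$. It is orthogonal to $A\mathcal H$. Since invariance fails, there is $g\in\mathcal H$ such that the orthogonal projection $r_0$ of $EAg$ onto $\overline{\mathcal R}$ is not zero.

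We claim that $EV_\theta r_0\notin\overline{\mathcal R}$ for every $\theta\in[0,\theta_0]$. Otherwise $V_\theta r_0=r_0+\theta EV_\theta r_0$ would also belong to $\overline{\mathcal R}$, and

$$0<\langle r_0,V_\theta r_0\rangle_\rho=\langle EAg,V_\theta r_0\rangle_\rho=\langle Ag,EV_\theta r_0\rangle_\rho=0.$$

By compactness, the distance from $EV_\theta r_0$ to $\overline{\mathcal R}$ has a positive minimum on $[0,\theta_0]$. So the claim remains true for some $r\in\mathcal R$ close to $r_0$, which we rescale to have $\|r\|_\infty^2\le M$.

The function $EV_\theta r$ is bounded and is not in $\mathcal R$, hence $A^*(EV_\theta r)\ne0$. Put $\beta_k(\theta)=\langle Ae_k,EV_\theta r\rangle_\rho$. By compactness again, there are $N$ and $\gamma>0$ such that

$$\max_{k\le N}|\beta_k(\theta)|\ge\gamma\qquad\forall\theta\in[0,\theta_0].\tag{26}$$

*Step 3: deviations uniform in $\theta$.* Define

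$$b_\theta=\frac1\ell\sum_i\Pi K_{x_i}V_\theta(x_i)r(x_i),\qquad H_\theta=\frac1\ell\sum_i\Pi K_{x_i}V_\theta(x_i)K_{x_i}^*\Pi.$$

Let $\psi:X\to Y$ be bounded and measurable, and let $F(x)$ be a bounded measurable family of operators from $Y$ to a separable Hilbert space. Expanding $V_\theta=\sum_{j\ge0}\theta^jE^j$ and bounding the variance of each coefficient gives

$$\mathbb E\sup_{\theta\le\theta_0}\Big\|\frac1\ell\sum_i(FV_\theta\psi)(x_i)-\int FV_\theta\psi\,d\nu\Big\|\le\frac{\big(\int\|F\|^2\|\psi\|^2d\nu\big)^{1/2}}{(1-q)\sqrt\ell}.$$

We use this with $(F,\psi)$ equal to

$$(\Pi K_x,\ r),\qquad(\langle e_k(x),\cdot\rangle,\ r),\qquad\big((T+1/\ell)^{-1/2}\Pi K_x,\ e_k\big).$$

In the last case $\|F(x)\|^2\le\min\{\ell,\operatorname{Tr}L^0_{1/\ell}(x)\}$, $\|e_k(x)\|\le1$ and $\|Ae_k\|_\rho^2=\sigma_k$. Put

$$\omega_\ell^2=\frac{\mathcal N(1/\ell)}\ell=\sum_k\frac{\sigma_k}{1+\ell\sigma_k},$$

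which tends to zero because $T$ is trace class.

Fix an arbitrary index $k_*$, to be used in Corollary 6. By Markov's inequality, with probability at least $1-\eta$, for all $\theta\le\theta_0$ and $k\in\{1,\dots,N,k_*\}$,

$$\begin{gathered}\|b_0\|\le\frac{c_1}{\sqrt\ell},\qquad|\langle b_\theta,e_k\rangle-\theta\beta_k(\theta)|\le c_1\sqrt{\frac{\sigma_k}\ell},\\ \|(T+1/\ell)^{-1/2}(H_\theta-A^*V_\theta A)e_k\|\le c_1\min\{\sqrt{\sigma_k},\omega_\ell\}.\end{gathered}\tag{27}$$

The constant $c_1$ does not depend on $k_*$. We work on this event from now on.

*Step 4: the normal equation.* Let $h=\Pi f_{\mathbf z}^\lambda-f$ and $\varepsilon=\|h\|_T$, so that $\mathcal E[f_{\mathbf z}^\lambda]=\varepsilon^2$. Equation (10) becomes

$$\Lambda(f+h)+H_\theta h=b_\theta.\tag{28}$$

We have $H_\theta=U^*U$, where $U:\mathcal H_\nu\to Y^\ell$ is given by $Ug=\ell^{-1/2}(V_\theta(x_i)^{1/2}g(x_i))_i$. Also $b_\theta=b_0+\theta U^*v$, where the vector $v=\ell^{-1/2}((V_\theta^{1/2}Er)(x_i))_i$ satisfies $\|v\|^2\le M/(1-q)$. Since $\|(U^*U+\Lambda)^{-1}U^*\|\le\Lambda^{-1/2}\le\sqrt\ell$, solving (28) gives

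$$\|h\|\le R+\frac{\|b_0\|}\Lambda+\theta\sqrt\ell\,\|v\|\le R+c_2\theta\sqrt\ell.$$

Hence $\|(T+1/\ell)^{1/2}h\|\le\varepsilon+R\ell^{-1/2}+c_2\theta$. Moreover $|\langle A^*V_\theta Ae_k,h\rangle|\le(1-q)^{-1}\sqrt{\sigma_k}\,\varepsilon$. Taking the scalar product of (28) with $e_k$ and using (27), we obtain

$$\big|\Lambda\langle f+h,e_k\rangle-\theta\beta_k(\theta)\big|\le c_3\sqrt{\sigma_k}\,(\varepsilon+\ell^{-1/2})+c_3\theta\min\{\sqrt{\sigma_k},\omega_\ell\}.\tag{29}$$

*Step 5: conclusion.* Choose $k\le N$ as in (26), and note that $|\langle h,e_k\rangle|\le\varepsilon/\sqrt{\sigma_k}$. If $\Lambda\le\ell^{-1/2}$ and $\ell$ is so large that $c_3\omega_\ell\le\gamma/2$, then (29) implies

$$\theta\le c_4(\varepsilon+\ell^{-1/2})=c_4\varepsilon+c_4\theta\Lambda\sqrt\ell.$$

For $\lambda\le a/\sqrt\ell$ we have $\Lambda\sqrt\ell\le a+\ell^{-1/2}$. So, for $a$ small and $\ell$ large, $\varepsilon\ge\theta/(2c_4)$. Decreasing $a$ if necessary gives (25). ∎

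We now derive the rates. For $1\le c\le2$, let $\mathcal P_c$ be the set of measures with marginal $\nu$ that satisfy Hypothesis 2 and the source condition of [5],

$$f_{\mathcal H}=T^{(c-1)/2}g,\qquad\|g\|_{\mathcal H}\le R.$$

Here $M$ and $R$ are fixed.

**Corollary 6** *Assume Hypothesis 1 and $\sigma_k\asymp k^{-b}$ with $b>1$.*

*(i) If $(K,\nu)$ is invariant or $b(2-c)\le2$, then $\lambda=\ell^{-b/(bc+1)}$ gives*

$$\sup_{\rho\in\mathcal P_c}\mathbb E\,\mathcal E[f_{\mathbf z}^\lambda]=O\big(\ell^{-bc/(bc+1)}\big).$$

*(ii) In all other cases the best rate of RLS over admissible parameters is the strictly slower $\ell^{-2c/(c+2)}$. It is attained in expectation, uniformly on $\mathcal P_c$, by $\lambda=\ell^{-2/(c+2)}$. Conversely, given $\delta$ and $\eta$, there is $a'>0$ such that for every large $\ell$ some $\rho\in\mathcal P_c$ satisfies*

$$\mathbf P\Big[\inf_{\lambda\text{ admissible}}\mathcal E[f_{\mathbf z}^\lambda]\ge a'\ell^{-2c/(c+2)}\Big]\ge1-\eta.\tag{30}$$

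PROOF. We have $\mathcal A(\lambda)\le R^2\lambda^c$ and $\mathcal N(\lambda)=O(\lambda^{-1/b})$. By (23), the expected excess risk is

$$O\big(\lambda^c+\ell^{-1}\lambda^{-1/b}+(\ell\lambda)^{-2}\big),$$

and by (24) the last term can be omitted for invariant pairs. At $\lambda=\ell^{-b/(bc+1)}$ the first two terms are equal, and they dominate the third exactly when $b(2-c)\le2$. At $\lambda_*=\ell^{-2/(c+2)}$ the first and third terms are equal, and they dominate the second when $b(2-c)>2$. This proves the upper bounds.

For (30) we keep the notation of the previous proof. Note that $c<2$ and $\lambda_*^{c/2}=(\ell\lambda_*)^{-1}\ge\ell^{-1/2}$. Choose $k=k_*$ with $\sigma_k\asymp\lambda_*$, and let

$$f=R\,\sigma_k^{(c-1)/2}e_k,\qquad y=f(x)+r(x).$$

On the event (27), consider any admissible $\lambda$. If $\varepsilon>\frac R2\sigma_k^{c/2}$, the required bound holds. Otherwise $\langle f+h,e_k\rangle\ge\frac R2\sigma_k^{(c-1)/2}$. Since $|\beta_k(\theta)|\le(1-q)^{-1}\sqrt{M\sigma_k}$, (29) gives

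$$\Lambda\,\sigma_k^{c/2-1}\le c_5(\lambda_*^{c/2}+\theta).$$

If $\Lambda\ge\lambda_*$, then $\theta\le\lambda_*^{c/2}$. So in every case $\Lambda\le c_6\lambda_*$. Since $\lambda_*=o(\ell^{-1/2})$, (25) applies for large $\ell$ and gives $\varepsilon^2\ge a(c_6\ell\lambda_*)^{-2}$. ∎

Since the infimum in (30) is inside the probability, the bound covers parameters chosen with knowledge of both the sample and $\rho$.

We give two examples. Let $k_b(x)=1+\sum_{j\ge1}j^{-b}\cos2\pi jx$, and let $\nu$ be uniform. Consider

$$K(x,t)=k_b(x-t)+(2+s(x))\,\delta_{x,t}\qquad\text{on }[-1,1],\tag{31}$$

$$K(x,t)=k_b(x-t)\begin{pmatrix}1&0\\0&0\end{pmatrix}+\delta_{x,t}\begin{pmatrix}2&1\\1&2\end{pmatrix}\qquad\text{on }\mathbb R/\mathbb Z.\tag{32}$$

In both cases $\mathcal H$ is the sum of a space of continuous functions and a space of countably supported functions. The two spaces meet only in $0$, so the sum is orthogonal [2], and the second space is $\ker A$. Hence $D$ is the coefficient of $\delta_{x,t}$, $d_0=1$, and $\sigma_k\asymp k^{-b}$. Invariance fails, as one sees by taking $r=s$ in (31) and $r=(0,1)$ in (32).

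Thus, for $c=1$ and any $b>2$, no choice of $\lambda>0$ gives a rate better than $\ell^{-2/3}$, while the usual rate is $\ell^{-b/(b+1)}$. Example (32) shows that with two outputs this can happen for a translation invariant kernel with a constant nugget.

## 6 Risk bound with independent centres

The drift comes from the diagonal terms in Step 3 of Proposition 3, where the same input serves both as a centre of the expansion (2) and as a training point. We now use different inputs for these two purposes.

Let $t_1,\dots,t_m$ be drawn independently from $\nu$ and independently of $\mathbf z$. For instance, they can be the inputs of examples set aside. For $\mathbf c\in Y^m$ let $U\mathbf c=\sum_jK_{t_j}c_j$. We define $\tilde f^\lambda=U\mathbf c$, where $\mathbf c$ minimizes

$$\frac1\ell\sum_{i=1}^\ell\|(U\mathbf c)(x_i)-y_i\|^2+\lambda\|U\mathbf c\|_{\mathcal H}^2+m\lambda^2\sum_{j=1}^m\|c_j\|^2.\tag{33}$$

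This estimator uses only the data and values of the kernel. It requires no knowledge of $\nu$ or $D$.

**Theorem 7** *Assume Hypotheses 1 and 2. If $\lambda\min(\ell,m)\ge\kappa$, then*

$$\mathbb E\,\mathcal E[\tilde f^\lambda]\le C\Big(\mathcal A(\lambda)+\frac{M\mathcal N_2(\lambda)}\ell\Big).\tag{34}$$

*In particular, under the assumptions of Corollary 6, the choice $m=\ell$ and $\lambda=\ell^{-b/(bc+1)}$ gives the rate $\ell^{-bc/(bc+1)}$ on $\mathcal P_c$, whether or not $(K,\nu)$ is invariant.*

PROOF. *Step 1: conditioning on the centres.* Give $Y^m$ the squared norm $\|U\mathbf c\|^2+m\lambda\sum_j\|c_j\|^2$, and let $\mathbf c$ represent the function $U\mathbf c$. This is a separable model, and (33) is its RLS functional. We mark its objects with a tilde. Then $\tilde A=AU$ and

$$\tilde A\tilde A^*=AU(U^*U+m\lambda)^{-1}U^*A^*=A\,\varphi(T_{\mathbf t})\,A^*,$$

where $U^*$ is the adjoint for the usual norm of $Y^m$, and

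$$T_{\mathbf t}=\frac1m\sum_jT_{t_j},\qquad\varphi(\sigma)=\frac\sigma{\sigma+\lambda}.$$

Let $\phi=Af_{\mathcal H}$. By (6), $\tilde A^*(y-\phi)=0$. Since $\tilde f^\lambda\in\mathcal H$, (6), (14) and (17) give

$$\mathbb E\big[\mathcal E[\tilde f^\lambda]\,\big|\,\mathbf t\big]\le C\Big(\|\phi-\tilde A\tilde G\phi\|_\rho^2+\frac{M\tilde{\mathcal N}(\lambda)}\ell\Big).\tag{35}$$

*Step 2: bound on the first term.* For $f\in\mathcal H$, the quantity $\|Af-\phi\|_\rho^2+\lambda\|f\|^2$ differs from $\|f-f^\lambda\|_S^2$ by a constant. So $\tilde G\phi$ minimizes

$$\Psi(\mathbf c)=\|U\mathbf c-f^\lambda\|_S^2+m\lambda^2\sum_j\|c_j\|^2.$$

Consequently $\|\phi-\tilde A\tilde G\phi\|_\rho^2\le2\mathcal A(\lambda)+2\Psi(\mathbf c)$ for every $\mathbf c$.

Take for $\mathbf c$ the coefficients of the RLS estimator $g$ computed in $\mathcal H$ from the noiseless examples $(t_j,f_{\mathcal H}(t_j))$. Then $m\lambda c_j=f_{\mathcal H}(t_j)-g(t_j)$ and $f_{\mathcal H}-g=\lambda(T_{\mathbf t}+\lambda)^{-1}f_{\mathcal H}$. Hence

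$$\Psi(\mathbf c)=\|g-f^\lambda\|_S^2+\lambda^2\|(T_{\mathbf t}+\lambda)^{-1}f_{\mathcal H}\|^2_{T_{\mathbf t}}.$$

Bounds (14) and (15), for a sample of size $m$, give $\mathbb E\Psi(\mathbf c)\le C\mathcal A(\lambda)$.

*Step 3: bound on the second term.* We have $\tilde{\mathcal N}(\lambda)=\operatorname{Tr}\varphi(\tilde A\tilde A^*)$. We compute this trace in the orthonormal basis $\sigma_k^{-1/2}Ae_k$ of the closure of $A\mathcal H$. The function $\varphi$ is increasing and concave, so two applications of Jensen's inequality to spectral measures give

$$\tilde{\mathcal N}(\lambda)\le\sum_k\varphi\big(\sigma_k\langle\varphi(T_{\mathbf t})e_k,e_k\rangle\big)\le\sum_k\varphi\big(\sigma_k\,\varphi(\langle T_{\mathbf t}e_k,e_k\rangle)\big).$$

Since $\mathbb E\langle T_{\mathbf t}e_k,e_k\rangle=\sigma_k$, a third application gives

$$\mathbb E\,\tilde{\mathcal N}(\lambda)\le\sum_k\varphi(\sigma_k\varphi(\sigma_k))=\sum_k\frac{\sigma_k^2}{\sigma_k^2+\sigma_k\lambda+\lambda^2}\le\frac43\,\mathcal N_2(\lambda).$$

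Taking expectations in (35) proves (34). The rate follows as in Corollary 6. ∎

At any given large sample size, the gap between the two algorithms also occurs for a separable kernel. Let $b(2-c)>2$, and apply construction (19) to the kernel (31) with $n\ge\ell^2/\eta$. The two Gram matrices agree with probability at least $1-\eta$, so the lower bound (30) holds for the new kernel with probability at least $1-2\eta$. On the other hand $\mathcal A(\lambda)$ is unchanged, and (20) gives $\mathcal N_2^n(\lambda)\le\mathcal N_2(\lambda)+1$ for $\lambda\ge\kappa/\ell$. Thus (34) is still $O(\ell^{-bc/(bc+1)})$. It follows that RLS itself does not satisfy (34) with any universal constant, even for scalar kernels with separable $\mathcal H$.

## References

[1] A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. In *Advances in Neural Information Processing Systems 28*, 2015.

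[2] N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68:337–404, 1950.

[3] F. Bach. Sharp analysis of low-rank kernel matrix approximations. In *Conference on Learning Theory*, 2013.

[4] D. Barzilai and O. Shamir. Generalization in kernel regression under realistic assumptions. In *International Conference on Machine Learning*, 2024.

[5] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7:331–368, 2007.

[6] W. Chang, A. K. Kuchibhotla, and A. Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. Preprint, 2023.

[7] M. M. Crum. On positive-definite functions. *Proc. London Math. Soc. (3)*, 6:548–560, 1956.

[8] E. De Vito and A. Caponnetto. Risk bounds for regularized least-squares algorithm with operator-valued kernels. Technical Report MIT-CSAIL-TR-2005-031, Massachusetts Institute of Technology, 2005.

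[9] L. N. Dovbysh and V. N. Sudakov. Gram–de Finetti matrices. *Zap. Nauchn. Sem. LOMI*, 119:77–86, 1982.

[10] M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. In *Advances in Neural Information Processing Systems 36*, 2023.

[11] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19:293–325, 1948.

[12] D. Hsu, S. M. Kakade, and T. Zhang. Random design analysis of ridge regression. *Found. Comput. Math.*, 14:569–600, 2014.

[13] Z. Li, D. Meunier, M. Mollenhauer, and A. Gretton. Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. *J. Mach. Learn. Res.*, 25, 2024.

[14] J. Lin, A. Rudi, L. Rosasco, and V. Cevher. Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces. *Appl. Comput. Harmon. Anal.*, 48:868–890, 2020.

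[15] S. Mei, T. Misiakiewicz, and A. Montanari. Generalization error of random features and kernel methods: hypercontractivity and kernel matrix concentration. arXiv:2101.10588, 2021.

[16] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *C. R. Math.*, 360:1055–1063, 2022.

[17] H. Owhadi and C. Scovel. Separability of reproducing kernel spaces. *Proc. Amer. Math. Soc.*, 145:2131–2138, 2017.

[18] A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nyström computational regularization. In *Advances in Neural Information Processing Systems 28*, 2015.

[19] I. Steinwart and C. Scovel. Mercer's theorem on general domains: on the interaction between measures, kernels, and RKHSs. *Constr. Approx.*, 35:363–417, 2012.

[20] H. White. Using least squares to approximate unknown regression functions. *Internat. Econom. Rev.*, 21:149–170, 1980.

[21] T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15:1397–1437, 2003.
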